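# Bayesian Neural Networks for Selection of Interactions: The Price of a Hidden Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Variables that feed a common hidden unit of a sparse Bayesian neural network are often reported as interacting. We ask when this reading is correct. Under the usual prior, which penalizes all connections equally, it can fail with posterior probability tending to one, even for a fixed analytic regression function of independent uniform inputs. We then let the log-prior charge a price $c(k)$ for a hidden unit with $k$ inputs, and determine how fast the price must grow. To exclude false interactions of order up to $t\ge2$, it is sufficient that $c(k)/c(k-1)\ge 8\min(k,t)^2$ and necessary that $c(k)/c(k-1)\ge \min(k,t)^2/9$. Thus a linear price selects variables, a geometric price is needed for pairs, and interactions of all orders need a price of $(k!)^2$ up to a geometric factor. With such a price, the wiring of the network recovers the interactions exactly. The relevant inputs are assumed independent, but no smoothness or identifiability condition is imposed, and the number of candidate variables may grow almost exponentially with the sample size.

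**Keywords:** Fan-in; Functional ANOVA; Interaction Selection; Median Probability Model; Posterior Consistency

## 1 Introduction

The effect of a gene on a clinical outcome often depends on other genes, so a list of biomarkers is more useful when it comes with a list of their interactions. A sparse neural network appears to supply both. The inputs that it uses give the first list, and the inputs that share a hidden unit give the second.

Liang, Li and Zhou (2018) developed a Bayesian neural network (BNN) for high-dimensional variable selection. In their Section 5.2 they read interactions from the median probability network, and found that they matched those of the simulated system. The system was not itself a network, and their theory does not address this use of the method. Their observation raises a question: *for which priors does the wiring of a BNN show the interactions of the regression function?*

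One direction is easy, since an interaction cannot be fitted unless its variables share a unit. The converse is a matter of cost. Variables that do not interact may share a unit because sharing is cheaper, while the unwanted interaction is cancelled by other units or is too small to be noticed.

We show that this happens under the prior of Liang et al. (2018). We then consider priors in which the price of a unit is a general function of its number of inputs, or fan-in, and find the critical growth ratio up to an absolute constant. The ratio is quadratic in the interaction order, for the following reason. To separate $s$ variables, a unit is replaced by copies in which at least one of them is frozen. There are $s$ variables to freeze, and each must be frozen at about $s$ values, or the replacement adds more error than it removes. A matching example shows that no other replacement is essentially cheaper.

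Section 2 reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Interaction Selection for Nonlinear Systems

Tsang et al. (2018) rank interactions using the weights of a trained network. They prove that interacting variables must have a common descendant, and remark that the converse holds in most cases. For exact representations, this view is supported by the uniqueness of minimal tanh networks (Sussmann, 1992). Kuskova et al. (2026) prove population identifiability of interactions for a gated architecture. These results do not describe the approximate representations that a posterior selects.

For BNNs, Liang et al. (2018) and Sun et al. (2022) obtain consistency of structure selection under an identifiability condition. It assumes that sampled networks with nearly the right density have the structure of a reference network. Sun et al. (2022) leave open what is needed to recover even the relevant variables of the regression function itself. Dinh and Ho (2020) prove consistency of variable selection when the truth is a network of fixed size. Jiang and Tokdar (2021) do so for Gaussian process priors, under an independent Gaussian design and both upper and lower bounds on smoothness.

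Another approach builds the functional ANOVA decomposition into the model. Park et al. (2025) use tensor product units and prove posterior consistency for each component. Small components can then be removed by thresholding, but this does not show that the posterior omits them. Our concern is the sampled structure itself. We know of no earlier consistency theorem for its interactions, or lower bound on the penalty that such a theorem requires.

Several of our tools are classical. Freezing variables gives the anchored decomposition (Kuo et al., 2010). Its error for a random anchor was computed by Rahman (2014), and averages over anchors were used by Labovsky and Gunzburger (2014). Replacing an integral of units by a sample is Maurey's argument (see Barron, 1993). Finite differences of units are a standard approximation device (Mhaskar, 1996).

## 3 Bayesian Neural Networks with a Price on Fan-in

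### 3.1 Networks, Wiring and Interactions

The data $\mathcal D^n$ are $n$ independent copies of $(X,Y)$, where $X\in[-1,1]^{P_n}$, $Y=f(X)+\varepsilon$, and $\varepsilon\sim N(0,1)$ is independent of $X$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, $[d]=\{1,\dots,d\}$, $\Lambda_n=\log(nP_n)$, and $a_n\prec b_n$ if $a_n/b_n\to0$. A statement holds *with high posterior probability* if its posterior probability tends to one in probability. We assume the following.

**(A1)** The function $f$, which may change with $n$, is bounded uniformly in $n$. Its relevant variables are exactly $x_1,\dots,x_d$, where $d\ge1$ is fixed. Their number and identity are unknown to the statistician.

**(A2)** The variables $X_1,\dots,X_d$ and the vector $Z=(X_{d+1},\dots,X_{P_n})$ are independent. For $j\le d$, the law $\nu_j$ of $X_j$ is fixed, and either has finite support or dominates a positive multiple of Lebesgue measure on $[-1,1]$. The law of $Z$ is arbitrary.

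A nonempty set $T$ of variables is an *interaction* of $f$ if $f$ is not a sum of square-integrable functions that each omit a variable of $T$. Let $E_j$ denote integration of $x_j$ against $\nu_j$, and put $\Delta_T=\prod_{j\in T}(I-E_j)$, an orthogonal projection. Then $T$ is an interaction exactly when $T\subseteq[d]$ and $\Delta_Tf\ne0$. Let $\mathcal I_t$ be the family of interactions of size at most $t$, for $1\le t\le\infty$.

A *unit* with input set $S$ and fan-in $|S|$ is a function

$$a\,\psi\Big(b+\sum_{j\in S}w_jx_j\Big),$$

where $\psi=\tanh$. If $|S|\le1$, we also allow $\psi$ to be the identity, which gives the shortcut connections and the output bias. A network $\theta$ is a collection of units, and its output $\mu_\theta$ is their sum. A nonempty set is *wired* in $\theta$ if it is contained in the input set of some unit. Let $\mathcal W_t(\theta)$ be the family of wired sets of size at most $t$. The question is whether $\mathcal W_t(\theta)=\mathcal I_t$ with high posterior probability.

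### 3.2 Inconsistency under the Bernoulli Prior

The network of Liang et al. (2018) has $H$ hidden units and $K_n=(P_n+1)(H+1)+H$ possible connections. The set $\gamma$ of included connections has prior

$$\pi(\gamma)\propto\lambda_n^{|\gamma|}(1-\lambda_n)^{K_n-|\gamma|}\,I(1\le|\gamma|\le\bar r_n,\ \gamma\in\mathcal G).\tag{1}$$

We take the included weights to be independent centered normals of fixed variance, as in their examples. Of the class $\mathcal G$ of valid structures, we require only that it contain those in which every connection lies on a path from an input to the output. Hidden units that are not connected to the output are ignored in the wiring.

**Theorem 1.** *Let the inputs be independent and uniform, with $\log P_n\asymp n^\alpha$ for some $\alpha\in(0,1)$. Put $M=\lfloor1/\alpha\rfloor+1$. Use the prior (1) with $M\le H\le n$, $\bar r_n\to\infty$ and $1\le K_n\lambda_n\le\bar r_n\le\log^Cn$ for a constant $C$.*

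*(i) Let $p=\lfloor M^2/2\rfloor+1$, $q=M-1$ and*

$$f(x)=(x_1+\dots+x_p)\,\operatorname{sech}^2(x_{p+1}+\dots+x_{p+q}).$$

*No two of $x_1,\dots,x_p$ interact, but with high posterior probability two of them share a hidden unit.*

*(ii) Let $f(x)=\tanh(x_3+\eta x_1)+\tanh(x_3+\eta x_2)$ with $\eta=n^{-(1-\alpha)/3}$. The pair $\{1,2\}$ is not an interaction, but it is wired with high posterior probability.*

**Remarks:**

1. The hyperparameters are in the range of Corollary 1 of Liang et al. (2018). For $\alpha>1/2$, the function in (i) is $(x_1+x_2+x_3)\operatorname{sech}^2x_4$. One variable modulates three others, and the network reports an interaction among those three.
2. In (ii) the truth is an exact network with six bounded weights. The median probability rule selects the false pair with probability tending to one.

### 3.3 Posterior Consistency

Under (1), the log-prior cost of a unit is linear in its fan-in. We now allow any fixed *price function* $c$ with $c(0)\ge1$ and $c(k+1)\ge c(k)+1$.

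The network has $n$ slots, which are independent a priori. A slot is empty with probability proportional to $1$, and holds a unit of type $(S,\psi)$ with probability proportional to

$$\exp\{-L_n\,c(|S|)\}.\tag{2}$$

Given the type, the weights are uniform on $\Theta_S=\{|a|\le n,\ |b|+\sum_j|w_j|\le W_n\}$, where $1\le W_n\le n$. This prior is used in the rest of Section 3.

Call $\theta$ *clean* if it uses only $x_1,\dots,x_d$, and let $c(\theta)$ be the total price of its units. Define

$$Q(g)=\frac n2\|f-g\|^2,\qquad J(\theta)=Q(\mu_\theta)+L_nc(\theta),\qquad J^*=\min_{\theta\text{ clean}}J(\theta),\qquad n\epsilon_n^2=J^*+L_n .$$

Our last condition concerns the tuning.

**(A3)** $\{1+(W_n\log n)^{2d}\epsilon_n^2\}\,\Lambda_n\prec L_n\prec n$.

**Theorem 2.** *Assume (A1)–(A3). For every price function and every fixed $\xi>0$, with high posterior probability $\theta$ is clean, $J(\theta)\le(1+\xi)J^*$, and $\|f-\mu_\theta\|\le2\epsilon_n$.*

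**Remarks:**

1. The empty network shows that $\epsilon_n^2\le\|f\|^2/2+L_n/n$. Hence (A3) holds for every $d$ and every bounded $f$ in the setting
$$\log P_n\le n^\alpha\ \text{ for some }\alpha<1,\qquad W_n=\log^6n,\qquad L_n=(\log n)^{\log\log n}\Lambda_n.\tag{3}$$
If $f$ is fixed, then $\epsilon_n\to0$ under (3), because tanh networks are uniformly dense in the continuous functions on the cube (Cybenko, 1989).
2. If $f$ is a fixed network, then $J^*=O(L_n)$. The choice of $L_n$ in (3) can then be replaced by any $\Lambda_n\prec L_n\prec n$, and the rate is $(L_n/n)^{1/2}$.

### 3.4 Consistency of Interaction Selection

**Theorem 3.** *Assume (A1)–(A3). Suppose that for all integers $s,k$ with $2\le s\le\min(k,t)$ there is a positive integer $N$ such that*

$$(1+1/N)^s<2\qquad\text{and}\qquad c(k)>\sum_{r=1}^s\binom sr N^r\,c(k-r).\tag{4}$$

*Then, with high posterior probability,*

$$\{T\in\mathcal I_t:\|\Delta_Tf\|>2\epsilon_n\}\subseteq\mathcal W_t(\theta)\subseteq\mathcal I_t .$$

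The exclusion of false interactions needs no minimum signal strength. For a fixed $f$, Remark 1 after Theorem 2 gives exact recovery.

**Corollary 1.** *Let $f$ be fixed, and assume (A1), (A2), (3) and the price condition of Theorem 3. Then $\mathcal W_t(\theta)=\mathcal I_t$ with high posterior probability. In particular,*

$$\max_{1\le|T|\le t}\big|\pi(T\text{ is wired}\mid\mathcal D^n)-I(T\in\mathcal I_t)\big|\to0$$

*in probability, so the median probability rule is consistent.*

For $t=1$ the price condition is empty. Variable selection is therefore consistent for every price function, including $c(k)=k+1$. This answers the question of Sun et al. (2022) for one hidden layer, under (A2) and the prior (2).

### 3.5 Determination of the Price Function

Condition (4) comes from one particular way of rewiring a unit. The next theorem shows that its order cannot be improved.

**Theorem 4.** *Let $2\le s\le k\le P_n$, with $s$ and $k$ fixed. Assume $W_n\ge\log^6n$ and $\Lambda_n\prec L_n\prec n/(W_n\log n)^{2k}$. Suppose that either*

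*(i) $c(k)<s\,c(k-1)$, or*

*(ii) $k\ge s+1$ and $c(k)<\frac12\lfloor(s+1)^2/4\rfloor\,c(k-1)$.*

*Then there are a design and a sequence of smooth regression functions satisfying (A1)–(A3), with $d=k$, for which $[s]$ is not an interaction but is wired with high posterior probability. In case (i) the design is uniform.*

Call $c$ *faithful to order $t$* if, in the setting (3), $\mathcal W_t(\theta)\subseteq\mathcal I_t$ with high posterior probability for every sequence of models satisfying (A1) and (A2).

**Corollary 2.** *Every price function is faithful to order one. For $2\le t\le\infty$, a price function is faithful to order $t$*

$$\text{if}\quad\frac{c(k)}{c(k-1)}\ge8\min(k,t)^2\ \text{ for all }k\ge1,\qquad\text{and only if}\quad\frac{c(k)}{c(k-1)}\ge\frac{\min(k,t)^2}{9}\ \text{ for all }k\ge1 .$$

*In particular, $c(k)=8^k(k!)^2$ is faithful to all orders, and every price function faithful to all orders has $c(k)\ge9^{-k}(k!)^2$.*

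**Remarks:**

1. For pairs the constants are closer. The price $c(k)=8^k$ satisfies (4) with $s=2$ and $N=3$, while Theorem 4(i) rules out a ratio below $2$ at any $k\ge2$.
2. Geometric growth is necessary even for fixed $f$. Suppose $c(k)<2c(k-1)$ for some $k\ge3$. Take uniform inputs, $y=x_4+\dots+x_{k+1}$ and $f=(x_1+x_2+x_3)\operatorname{sech}^2y$. The network $n\tanh\{y+(x_1+x_2)/n\}-n\tanh(y-x_3/n)$ has error $O(1/n)$ and price $c(k)+c(k-1)$. A network with vanishing error that keeps $x_1,x_2,x_3$ apart has price at least $3c(k-1)$. Under (3), Theorem 2 excludes the latter.

## 4 Discussion

The wiring of a BNN can be read as an interaction diagram, provided that the prior makes a shared unit more expensive than the units that could replace it. Equal penalties on connections do the opposite. Our results do not dispute the particular diagram found by Liang et al. (2018), but they show that its correctness does not follow from the method.

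The constants $1/9$ and $8$ are not claimed to be sharp. The quadratic lower bound uses some discrete inputs and regression functions that change with $n$. For the uniform design we have only placed the critical ratio between $\min(k,t)$ and $8\min(k,t)^2$. The positive results assume bounded weights, a known noise variance and the independence in (A2), so they do not cover correlated expression data. We have not studied the mixing of Monte Carlo algorithms under the prior (2).

## Supplementary Material

We drop the subscript $n$ and take $n$ large. The letter $C$ denotes positive constants that do not depend on $n$. We work on events whose probability tends to one, including $\max_i|Y_i|\le n$. Put $\ell(g)=-\frac12\sum_i\{Y_i-g(X^{(i)})\}^2$, where $X^{(i)}$ is the $i$th input vector.

For $S\subseteq[d]$ and independent copies $x,x'$ of $X$, define

$$\nabla_Su=\sum_{A\subseteq S}(-1)^{|A|}u(x'_A,x_{A^c}).$$

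This vanishes if $u$ omits a variable of $S$, so $\nabla_Su=\nabla_S\Delta_Su$. The $2^{|S|}$ terms of the latter sum are orthogonal. This gives the identity of Liu and Owen (2006),

$$E(\nabla_Su)^2=2^{|S|}\|\Delta_Su\|^2.\tag{5}$$

### S.1 Proof of Theorem 1

In this proof, $L=\log\{(1-\lambda)/\lambda\}\asymp n^\alpha$. Give each allowed structure the unnormalized mass $e^{-L|\gamma|}$. The total mass is at most $(1+e^{-L})^K=e^{o(L)}$. Put $R(g)=e^{\ell(g)-\ell(f)}$, so that $ER(g)=1$. In (ii), set $p=2$ and $q=1$. In both cases let $S_j=\{j,p+1,\dots,p+q\}$ for $j\le p$, and $N_1=p(q+2)$.

*The denominator.* In (i), write $f=\sigma\tanh'(y)$, where $\sigma=x_1+\dots+x_p$, and put $\eta=n^{-1/(2M)}$. The $M$-point forward difference formula has constant coefficients $\beta_i$ with

$$\eta^{-1}\sum_{i=0}^{M-1}\beta_i\tanh(y+i\eta\sigma)=f+O(\eta^{M-1}).$$

This network has $N_0=M^2+(M-1)p<N_1$ connections. In (ii), use $2\tanh\{x_3+\eta(x_1+x_2)/2\}=f+O(\eta^2)$, which has $N_0=4<6=N_1$ connections.

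In both cases the squared weights and $n\|f-g\|_\infty^2$ are $o(L)$. This remains true when each weight moves by at most $n^{-2}$, and that box has normal probability $e^{-o(L)}$. Given the inputs, the prior average of $\log R$ over the box is normal with mean and variance $o(L)$. By Jensen's inequality, the integral of $R$ is at least $\exp\{-(N_0+o_P(1))L\}$.

*Networks in which all $S_j$ are wired and no two of $x_1,\dots,x_p$ share a unit.* Such a structure contains one of at most $H^p$ specified sets of $N_1$ connections. These structures have mass at most $H^pe^{-N_1L}(1+e^{-L})^K=e^{-(N_1-o(1))L}$. By Markov's inequality their posterior probability tends to zero. The same argument applies to networks with a weight exceeding $n$ in absolute value, whose mass is at most $e^{-n^2/C}$.

*Networks in which some $S_j$ is not wired.* Here $\nabla_{S_j}g=0$. Put $\zeta=1$ in (i) and $\zeta=\eta$ in (ii). The function $\nabla_{S_j}f/\zeta$ converges uniformly to a continuous function that is not identically zero. Each argument in $\nabla_{S_j}(f-g)$ has the law of $X$, so $P(|f-g|>\zeta/C)\ge1/C$, uniformly in $g$. Therefore

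$$ER(g)^{1/2}=\{Ee^{-(f-g)^2/8}\}^n\le e^{-n\zeta^2/C}.$$

With weights bounded by $n$, this class has a uniform $n^{-10}$-net of log-cardinality $O(\bar r\Lambda)=o(n\zeta^2)$. Passing to the net changes $\ell$ by at most one. A union bound gives $\sup R\le e^{-n\zeta^2/C}$ with probability tending to one. Since $L\prec n\zeta^2$, this class is also negligible. In every remaining network, two of $x_1,\dots,x_p$ share a unit. ∎

### S.2 Three Lemmas

We now use the prior (2), assume (A1)–(A3), and fix $\kappa\in(0,1/12]$. The *size* of a unit is $|S|+1\le c(|S|)$. Let $m(\theta,\theta')$ be the total size of the units of both networks in the slots where they differ. Freezing an input at a value in $[-1,1]$ gives an admissible unit of smaller fan-in, because it does not increase $|b|+\sum|w_j|$. Let $\theta^*$ attain $J^*$, and put $g^*=\mu_{\theta^*}$. Then $\|f-g^*\|\le\sqrt2\,\epsilon$.

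**Lemma 1.** *Let $\Psi(\theta)=\ell(\mu_\theta)-Lc(\theta)$. With high posterior probability $\theta$ is stable, meaning that*

$$\Psi(\theta')\le\Psi(\theta)+\kappa L\,m(\theta,\theta')\quad\text{for every network }\theta'.\tag{6}$$

*Proof.* Fix $m\ge1$ and a nonempty set of at most $m$ slots, and condition on the other slots. The conditional posterior is proportional to $e^\Psi$, relative to counting measure on types and the uniform probability on weights. Let $\Psi^*$ be the maximum of $\Psi$ over the fillings of the chosen slots of total size at most $m$.

These fillings have at most $(P+4)^{2m}$ patterns of types. Those with $\Psi<\Psi^*-\kappa Lm$ therefore have unnormalized mass at most $\exp(\Psi^*-\kappa Lm+C\Lambda m)$.

For each unit of a maximizer, shrink the convex set $\Theta_S$ toward its weights by the factor $n^{-8}$. The resulting product set has probability at least $n^{-16m}$. On it, the output moves by at most $4n^{-5}$. Since outputs are bounded by $n^3$, $\ell$ moves by at most one. The total mass is thus at least $\exp(\Psi^*-C\Lambda m)$.

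The conditional probability of the fillings in question is at most $\exp(-\kappa Lm+C\Lambda m)$. An unstable network is such a filling for some $m$ and one of at most $n^m$ sets of slots. The sum over these choices tends to zero because $\Lambda\prec L$. ∎

Let $D=\lceil30W\log n\rceil$. Since $L\le n\epsilon^2$, condition (A3) gives $D^{2d}\prec n$. Sup norms of functions of $x_1,\dots,x_d$ are taken over the support of their law.

**Lemma 2.** *There are $O(D^d)$ nonrandom functions $\chi_i$, bounded by one, such that every sum $u$ of at most $2n$ clean units has the following properties.*

*(a) It is uniformly within $n^{-10}$ of some $\sum u_i\chi_i$ with $\sum|u_i|\le CD^d(\|u\|+n^{-10})$.*

*(b) $\|f-u\|_\infty\le C(1+D^d\|f-u\|)$.*

*Proof.* Suppose a function is analytic and bounded by one inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$. Then it is within $2\varrho^{-D}/(\varrho-1)$ of a polynomial of degree $D$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). For real $b$, the function $\tanh(Wy+b)$ is bounded by one on $|\operatorname{Im}y|\le\pi/(4W)$, so we may take $\varrho=1+\pi/(4W)$. Hence $u$ is within $n^{-10}$ of a polynomial $v$ of degree at most $D$.

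Take the $\chi_i$ to be tensor products. In finitely supported coordinates use the indicators of the atoms, and in the others use the Legendre polynomials of degree at most $D$. Under the uniform law on the support, the $\chi_i$ are orthogonal, and their reciprocal squared norms sum to at most $CD^{2d}$. The Cauchy–Schwarz inequality and (A2) give (a).

By Markov's polynomial inequality, $\|\partial_jv\|_\infty\le D^2\|v\|_\infty$ in each coordinate supported on $[-1,1]$. Thus $|v|\ge\|v\|_\infty/2$ on a set of probability at least $D^{-2d}/C$. It follows that $\|v\|_\infty/2-\|f\|_\infty\le CD^d\|f-v\|$, which gives (b). ∎

Write $g_z$ for $g$ with the irrelevant variables frozen at $z\in[-1,1]^{P-d}$. The error term in the next lemma depends on the size of the change between two networks, and not on their own sizes.

**Lemma 3.** *With probability tending to one, the following holds for all $g=\mu_\theta$ and $h=\mu_{\theta'}$ such that $\theta'$ is clean and $\|f-h\|\le2\epsilon$. With $m=m(\theta,\theta')$,*

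$$\ell(g)-\ell(h)\le\kappa Lm+\max\Big\{-4n\epsilon^2,\ \max_z\big[Q(h)-Q(g_z)+\kappa n\|g_z-h\|^2\big]\Big\}.\tag{7}$$

*If $\theta$ is also clean and $\|f-g\|\le2\epsilon$, then*

$$\ell(g)-\ell(h)\le\kappa Lm+Q(h)-Q(g)+\kappa n\|g-h\|^2.\tag{8}$$

*Proof.* Constants in this proof may depend on $\kappa$. Assume $m\ge1$, and put $\phi=g-h$, $e=f-h$ and $\Gamma=1+D^d\epsilon$. With sums taken over the observations,

$$\ell(g)-\ell(h)=\sum(\varepsilon\phi+e\phi-\phi^2/2).$$

The function $\phi$ is a sum of at most $2n$ units of total size at most $m$. Such functions have a uniform $n^{-10}$-net of cardinality $e^{C\Lambda m}$. Each probability bound below is applied on this net and summed over $m$. Discretization changes the sums by $O(1)$.

For fixed $\phi$, the variable $\exp(\kappa\sum\varepsilon\phi-\kappa^2\sum\phi^2/2)$ has mean one. Hence, uniformly,

$$\sum\varepsilon\phi\le\frac\kappa2\sum\phi^2+C\Lambda m .$$

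Write $e=(f-g^*)+(g^*-h)$. By Lemma 2, $e$ is within $n^{-10}$ of a linear combination of $O(D^d)$ nonrandom functions $\chi$ bounded by one, with coefficients of total absolute value at most $C\Gamma$. These functions are the $\chi_i$ and a multiple of $f-g^*$.

Let $B=C_*\Gamma$, where the constant $C_*\ge1$ is large enough that $B\ge2\|e\|_\infty$. Let $\tilde\phi$ be $\phi$ clipped to $[-B,B]$. The concave function $y\mapsto ey-(1-\kappa)y^2/2$ has its maximum in $[-B,B]$, so clipping does not decrease it.

Apply Bernstein's inequality to $\sum\chi\tilde\phi$, for each $\chi$, and to $\sum\tilde\phi^2$. It shows that $\sum\{e\tilde\phi-(1-\kappa)\tilde\phi^2/2\}$ exceeds its mean by at most

$$C\big(\Gamma\sqrt{n\Lambda m}\,\|\tilde\phi\|+\Gamma^2\Lambda m\big)\le\frac\kappa2n\|\tilde\phi\|^2+C\Gamma^2\Lambda m,$$

uniformly in $e$ and $\phi$. Now $\Gamma^2\Lambda\prec L$ by (A3), and $Z$ is independent of the relevant inputs. Therefore

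$$\ell(g)-\ell(h)\le\kappa Lm+\max_z\ n\big\{\langle e,\tilde\phi_z\rangle-(\tfrac12-\kappa)\|\tilde\phi_z\|^2\big\}.$$

If $\|\phi_z\|_\infty\le B$, the quantity being maximized equals the square bracket in (7). Otherwise $|\tilde\phi_z|\ge B|\phi_z|/\|\phi_z\|_\infty$, and Lemma 2(a) gives $\|\tilde\phi_z\|\ge B/(CD^d)\ge8\epsilon$ for large $C_*$. Since $\|e\|\le2\epsilon$, the quantity is then at most $-4n\epsilon^2$. This proves (7). For (8), note that $g_z=g$ and $Q(h)-Q(g)\ge-2n\epsilon^2$. ∎

### S.3 Proof of Theorem 2

Let $\theta$ be stable, put $g=\mu_\theta$, and work on the event of Lemma 3. Here and in S.4, the constants $C$ do not depend on $\kappa$.

*Step 1: comparison with $\theta^*$.* Use (6) and (7) with $\theta'=\theta^*$ and $m\le c(\theta)+c(\theta^*)$. They show that the maximum in (7) is at least

$$(1-2\kappa)Lc(\theta)-(1+2\kappa)Lc(\theta^*)>-4n\epsilon^2 .$$

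It is therefore attained by the square bracket at some $z$. Since $n\|g_z-g^*\|^2\le4Q(g_z)+4Q(g^*)$, we obtain

$$Q(g_z)+Lc(\theta)\le\frac{1+4\kappa}{1-4\kappa}J^*\le2n\epsilon^2.\tag{9}$$

Also $n\epsilon^2/L=o(n)$, so $\theta$ occupies $o(n)$ slots. There is thus room for all the replacements made below. For small $\kappa$, (9) proves the theorem once $\theta$ is known to be clean.

*Step 2: removal of irrelevant inputs.* Suppose that $\theta$ has $q\ge1$ connections from irrelevant variables. The affected units have total size at most $(d+2)q$. Choose $z_0$ to minimize $Q(g_z)$, and put $h=g_{z_0}$. By (9), $\|f-h\|\le2\epsilon$. Freezing lowers the price by at least $q$, so (6) gives

$$G:=\ell(g)-\ell(h)\ge(1-C\kappa)qL .$$

For small $\kappa$, we have $G\ge qL/2$, and the term $\kappa Lm$ in (7) is at most $G/2$. Hence there is a $z$ such that, with $V=n\|g_z-h\|^2$,

$$G/2+Q(g_z)-Q(h)\le\kappa V .$$

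In particular, $G\le2\kappa V$, $qL\le4\kappa V$ and $0\le Q(g_z)-Q(h)\le\kappa V$.

Let $h'=(h+g_z)/2$. It is obtained by replacing each affected unit with two frozen copies of half the output weight. The parallelogram law gives

$$Q(h')=\tfrac12Q(h)+\tfrac12Q(g_z)-V/8\le Q(h)-(1/8-\kappa/2)V.$$

So (8) applies to $h$ and $h'$, and gives $\ell(h')-\ell(h)\ge(1/8-\kappa)V-C\kappa qL$. The price of $h'$ is at most $c(\theta)+Cq$, so (6) gives $\ell(h')-\ell(g)\le CqL$. Together,

$$(1/8-\kappa)V\le G+CqL\le C\kappa V .$$

As $V>0$, this is impossible for small $\kappa$. ∎

### S.4 Proof of Theorem 3

We may assume that $\theta$ is stable and clean, and that $g=\mu_\theta$ satisfies (9). If $T\subseteq[d]$ is not wired, then $\Delta_Tg=0$, so $\|\Delta_Tf\|\le\|f-g\|\le2\epsilon$. This proves the first inclusion.

For the second, suppose that $T\subseteq[d]$ is wired, that $|T|=s\le t$, and that $\Delta_Tf=0$. By (A1), $s\ge2$. Let $N$ be the least positive integer with $v:=(1+1/N)^s<2$. The sum in (4) increases with $N$, so (4) holds with this $N$ for all $k\ge s$.

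Let $u$ be the sum of the $q\ge1$ units whose input sets contain $T$, and put $\delta=\Delta_Tu=\Delta_Tg$. Since $\Delta_T(f-g+\delta)=0$,

$$Q(g)=Q(g-\delta)+\frac n2\|\delta\|^2.\tag{10}$$

For each $j\in T$, independently draw $N$ anchors from $\nu_j$. Let $\hat E_j$ average $x_j$ over these anchors, and put $\hat E_A=\prod_{j\in A}\hat E_j$. Define

$$\hat\delta=\prod_{j\in T}(I-\hat E_j)u,\qquad h=g-\hat\delta=(g-u)+\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|+1}\hat E_Au .$$

Thus $h$ is the output of a network $\theta'$. Each of the $q$ units, of fan-in $k\le d$ say, has been replaced by $\binom srN^r$ units of fan-in $k-r$, for $r=1,\dots,s$. By (4), there is a constant $c_0>0$, not depending on $\kappa$, with

$$c(\theta')\le c(\theta)-c_0q,\qquad m(\theta,\theta')\le Cq .$$

Because $(I-\hat E_j)E_j=0$, we have $\hat\delta=\sum_{A\subseteq T}(-1)^{|A|}\hat E_A\delta$. These terms are orthogonal: $\hat E_A\delta$ is constant in $x_j$ for $j\in A$, and has mean zero in $x_j$ for $j\in T\setminus A$.

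Let $\mathbb E$ denote expectation over the anchors. Since $E_j\delta=0$ for $j\in T$, we have $\mathbb E\hat E_A\delta=0$ for $A\ne\emptyset$, and $\mathbb E\|\hat E_A\delta\|^2=N^{-|A|}\|\delta\|^2$. Hence

$$\mathbb E\hat\delta=\delta,\qquad\mathbb E\|\hat\delta\|^2=v\|\delta\|^2,\qquad\mathbb EQ(h)=Q(g-\delta)+\frac n2(v-1)\|\delta\|^2 .$$

With (10), this gives, for small $\kappa$,

$$\mathbb E\big[Q(h)-Q(g)+\kappa n\|g-h\|^2\big]=\frac n2(v-2+2\kappa v)\|\delta\|^2\le0 .$$

Choose anchors for which the square bracket is at most zero. Then $Q(h)\le Q(g)$, so (8) applies and gives $\ell(g)-\ell(h)\le C\kappa qL$. But (6) gives $\ell(g)-\ell(h)\ge(c_0-C\kappa)qL$. This is a contradiction for small $\kappa$, and one choice of $\kappa$ serves for all $T\subseteq[d]$. ∎

### S.5 Proof of Theorem 4

Put $T=[s]$ and $S_j=[k]\setminus\{j\}$ for $j\in T$. In both constructions $J^*=O(L)$, so (A3) holds and $\epsilon^2=O(L/n)$. Consider a clean network $\theta$ in which $T$ is not wired, with output $g$. Any input set that contains $S_j$ must then equal $S_j$. Let $m_j$ be the number of units with this input set, and let $g_j$ be their sum. We show that $\theta$ violates the conclusion of Theorem 2.

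*Case (i).* Take uniform inputs. Choose $b\in[0,1]$ with $\tanh^{(k-1)}(b)\ne0$, and put

$$y=b+\sum_{s<j\le k}x_j,\qquad\sigma=\sum_{j\le s}x_j,\qquad\eta=(L/n)^{1/(2s-1)},\qquad f=\sum_{r=0}^{s-1}\frac{(\eta\sigma)^r}{r!}\tanh^{(r)}(y).$$

Every monomial of $\sigma^r$ omits a variable of $T$, so $\Delta_Tf=0$. The single unit $\tanh(y+\eta\sigma)$ is within $O(\eta^s)$ of $f$, and $n\eta^{2s}=\eta L$. Thus $J^*\le\{c(k)+o(1)\}L$. Moreover,

$$\Delta_{S_j}f=\eta^{s-1}\Delta_{S_j}\Big\{\tanh^{(s-1)}(y)\prod_{i\in T\setminus\{j\}}x_i\Big\}.$$

The projection on the right is nonzero, since its mixed derivative in the variables of $S_j$ is $\tanh^{(k-1)}(y)$. So all $k$ variables are relevant, and $n\|\Delta_{S_j}f\|^2\asymp L/\eta\succ L$. If $\|f-g\|\le2\epsilon$, every $m_j$ must be positive. Then $J(\theta)\ge s\,c(k-1)L>(1+\xi)J^*$ for small $\xi$.

*Case (ii): the construction.* Let $N=\lceil(s+1)/2\rceil$. Put $N_j=N$ for $j\le s$, and $N_j=N'$ for $s<j<k$. Since $N(s+1-N)=\lfloor(s+1)^2/4\rfloor$, we can fix $N'\ge2$ so large that $\tau=(1-1/N')^{k-1-s}$ satisfies

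$$2c(k)+N(N-1)c(k-1)<\tau sN\,c(k-1).\tag{11}$$

For $j<k$, let $X_j$ be uniform on $\{i/(2N_1\cdots N_j):0\le i<N_j\}$. Let $X_k$ be uniform on $[-1,1]$. The sum $\sigma=x_1+\dots+x_{k-1}$ determines its summands, and ranges over a grid in $[0,1/2)$. Denote the grid spacing by $4\rho$.

Put $\omega=\log^5n$, and define the narrow bump $U(y)=\tanh(\omega y+1)-\tanh(\omega y-1)$. Set

$$u=aU(x_k-\sigma),\qquad f=u-\Delta_Tu,\qquad\beta=\frac{a^2}2\int_{\mathbb R}U^2,$$

where $a>0$ is chosen so that

$$\frac n2(1-1/N)^{s-1}\beta/N^2=c(k-1)L.\tag{12}$$

Then $a^2\asymp\omega L/n\to0$, so $f$ is bounded, and $\Delta_Tf=0$. The function $u$ consists of two admissible units of fan-in $k$.

The bumps $aU(x_k-p)$ at the grid points $p$ have Gram matrix $\beta\{I+o(1)\}$. Also $\sum_p\|\Delta_TI(\sigma=p)\|^2=(1-1/N)^s$. Hence $\|\Delta_Tu\|^2=\{1+o(1)\}(1-1/N)^s\beta$, and (12) gives

$$J^*\le\{2c(k)+N(N-1)c(k-1)+o(1)\}L.\tag{13}$$

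*Case (ii): the lower bound.* The projections $\Pi_j=E_j\Delta_{S_j}$, $j\in T$, have orthogonal ranges, and $\Pi_j(f-g)=\Delta_{S_j}(E_ju-g_j)$. We claim that, uniformly in $\theta$,

$$\frac n2\|\Pi_j(f-g)\|^2\ge\{\tau-o(1)\}(N-m_j)_+\,c(k-1)L.\tag{14}$$

Assume $m_j<N$, and let $A=[k-1]\setminus\{j\}$. By (5),

$$2^{k-2}\|\Pi_j(f-g)\|^2=E\operatorname{Var}_{x_k}\{\nabla_AE_ju-\nabla_Ag_j\}.\tag{15}$$

With probability $\tau(1-1/N)^{s-1}$, the vectors $x_A$ and $x'_A$ differ in every coordinate. Fix such a pair, and view both terms as functions of $x_k$. The first is a sum of $2^{k-2}N$ bumps $\pm(a/N)U(x_k-p)$ at distinct grid points. The second is a sum of $2^{k-2}m_j$ univariate tanh units.

Call a univariate unit *steep* if the absolute value of its slope exceeds $(10/\rho)\log n$. Discard a grid point if it is at distance less than $2\rho$ from the zero of the argument of a steep unit. Each unit discards at most one point, so at least $2^{k-2}(N-m_j)$ of the bumps remain.

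Let $p$ be the center of a remaining bump, and put $I_p=[p-\rho,p+\rho]$. On $I_p$, the steep units and the other bumps are within $n^{-10}$ of constants. The other units are within $n^{-10}$ of polynomials of degree $O(\log^2n)$, by the proof of Lemma 2. By the Legendre expansion, any such polynomial $v$ satisfies $\sup_{I_p}|v|\le C\log^2n\,\|v\|_{L^2(I_p)}$. Since $\int|U|\asymp\omega^{-1}\asymp\int U^2$, the cosine of the angle between $v$ and $U(\cdot-p)$ in $L^2(I_p)$ is at most

$$C\omega^{-1/2}\log^2n\to0$$

in absolute value. Whatever constant is subtracted, $I_p$ therefore contributes at least $\{1-o(1)\}\beta/N^2$ to the variance in (15). The approximation errors are negligible because $\beta\asymp L/n$. Summing over these disjoint intervals and using (12) proves (14).

Taking $g=0$ in (14) shows that all $k$ variables are relevant. For general $\theta$, add the price $m_jc(k-1)L$ to (14) and sum over $j\in T$. This gives

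$$J(\theta)\ge\{\tau-o(1)\}sN\,c(k-1)L .$$

By (11) and (13), this exceeds $(1+\xi)J^*$ for small $\xi$. ∎

### S.6 Proof of Corollary 2

Faithfulness to order one is part of Theorem 2. For sufficiency, let $2\le s\le\min(k,t)$ and $N=2s$, so that $(1+1/N)^s<e^{1/2}<2$. Write $(s)_r=s!/(s-r)!$, and note that $(s)_r\ge(s/e)^r$. The hypothesis gives $c(k-r)/c(k)\le8^{-r}(s)_r^{-2}$ for $r\le s$. Therefore

$$\sum_{r=1}^s\binom srN^r\frac{c(k-r)}{c(k)}\le\sum_{r\ge1}\frac{(e/4)^r}{r!}=e^{e/4}-1<1,$$

and Theorem 3 applies.

For necessity, the case $k=1$ is trivial, so let $r=\min(k,t)\ge2$. The setting (3) meets the conditions of Theorem 4. If $r\le9$, part (i) with $s=r$ forces $c(k)/c(k-1)\ge r\ge r^2/9$. If $r\ge10$, part (ii) with $s=r-1$ forces $c(k)/c(k-1)\ge(r^2-1)/8\ge r^2/9$. ∎
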